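# Which Memoryless Base Fee Rules Are Optimal Despite Chaos?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ethereum's fee market adjusts a base fee so that blocks meet a target size on average. Previous work showed that EIP-1559 nearly achieves this goal, and that its exponential variant achieves it exactly, even when the fee evolves chaotically. We study the converse for single-resource rules that depend only on the current fee and block size. We show that a continuous, proper rule meets the target in every stationary market, from every initial fee, if and only if the fee is a function of the cumulative excess gas. Our main result is a tight quantitative version, for a block limit of twice the target and for rules that are Lipschitz in the log-fee and have responsiveness at least $\rho$. Suppose that such a rule has error at most $\varepsilon$ in all stationary markets of elasticity at most $\kappa/\rho$. If $\kappa>2$, its error under arbitrary demand that keeps the log-fee bounded is $O(\varepsilon+\varepsilon\ln(1/\varepsilon)/\ln\kappa)$, and this order is attained. If $\kappa\le2$, that error can be constant even when $\varepsilon=0$. For rules that do not depend on the currency unit, the logarithm disappears exactly when $\kappa>(3+\sqrt5)/2$.

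## 1 Introduction

A blockchain can process only a limited amount of computation per block, and its fee market decides who gets to use it. In Ethereum, computation is metered in *gas* and priced by EIP-1559 [8]. The protocol posts a *base fee*, raises it after a block that is larger than a *target*, and lowers it after a smaller one. This feedback loop can be chaotic even if demand never changes [12].

Leonardos, Reijsbergen, Monnot and Piliouras [13] showed that chaos does little harm to the long-run average block size. They call a rule *optimal* if this average equals the target. They prove that EIP-1559 is within about $6.27\%$ of optimal and that its exponential variant is optimal. Their model is a stationary market, but they remark that the argument survives when demand varies over time.

We ask whether this is special to those two rules. *If a rule is optimal, or nearly optimal, in every stationary market, what must it look like, and must it remain so when an adversary chooses the demand?* There is no obvious reason why it should, because stationary markets produce few of the possible block histories. For instance, in a stationary market a block above the target is never followed by a larger one.

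We answer the question for memoryless rules that price one resource. Among continuous rules that are proper in the sense of [13], the optimal ones are exactly those that read the fee off a fixed curve as a function of the cumulative excess gas (Theorem 1).

For approximate optimality, we take the block limit to be twice the target and consider *regular* rules, which satisfy Lipschitz and responsiveness bounds (Definition 3). The answer depends on one number $\kappa$: the responsiveness of the rule times the largest demand elasticity for which the rule is known to work. Table 1 summarizes Theorems 2 and 3. A *scale-free* rule is one that does not depend on the currency unit.

| | $\kappa\le2$ | $2<\kappa\le\frac{3+\sqrt5}2$ | $\frac{3+\sqrt5}2<\kappa<\infty$ | $\kappa=\infty$ |
|---|---|---|---|---|
| Regular rules | $1$ | $\varepsilon\ln(1/\varepsilon)$ | $\varepsilon\ln(1/\varepsilon)$ | $\varepsilon$ |
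| Scale-free regular rules | $1$ | $\varepsilon\ln(1/\varepsilon)$ | $\varepsilon$ | $\varepsilon$ |

**Table 1.** Exact order, as $\varepsilon\to0$, of the largest possible error under demand that keeps the log-fee bounded, for rules whose stationary error is at most $\varepsilon$.

The value $\kappa=2$ is where the market-clearing price loses stability under the exponential rule. Beyond it, stationary markets produce enough different oscillations to determine the form of the rule.

*Outline:* Section 2 reviews earlier work, and Sections 3 and 4 define markets and update rules. Section 5 contains the three theorems. Section 6 examines their scope and Section 7 concludes. Lemmas 2–6 are proved in Appendix A.

## 2 Background and Related Work

**Excess gas:** Buterin [7] proposed to track the gas used beyond the target and to price it along a curve, as an automated market maker does. Feist [9] explains the relation to exponential EIP-1559. Such rules are path independent, so their averages follow from a telescoping sum. It is classical that path independence forces a potential function, both for functional equations [2] and for market making [1]. We do not assume path independence. We derive it from long-run averages in stationary markets.

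**Related work:** Roughgarden [16, Section 8.6] discusses the choice of update rule. Convergence and chaos are studied in [12], and Zhou et al. [18] extend the local stability analysis to coupled chains. The closest work is [13], whose model we use. Later papers prove adversarial guarantees for particular rules: regret bounds for regularized updates [3], bounds on block size and welfare with patient bidders [4], and lower bounds on the cost of sustained overuse [5]. In routing games, Bielawski et al. [6] prove that regularized learning has exact time averages despite chaos. These results start from a rule, or a family of rules, and derive its performance. We know of no earlier converse, and of no general reduction from adversarial to stationary demand.

**Borrowed ideas:** Testing for a potential on periodic orbits follows Livšic [14], although our orbits come from a constrained family of maps. We build the potential from shortest walks, as in [15], and use the doubling argument of Hyers [10]. The odd cycles in Section 5.3 have the pattern of Štefan [17]. Slope conditions for such cycles in tent-like maps are classical [11].

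## 3 Model and Notation

*Blocks and fees:* Block $n$ has base fee $b_n>0$ and size $g_n\in[0,kT]$, where $T$ is the target and $k>1$. Ethereum uses $k=2$. We write $y_n=(g_n-T)/T$ for the relative deviation of the block.

*Stationary markets:* In the mean-field model of [13], $g_n=g(b_n)$ with $g(b)=\min\{kT,\lambda T\,\overline F(b)\}$. Here $\lambda>k$ is the arrival rate and $\overline F$ is the survival function of the valuations. We take valuations to be bounded and atomless. A *stationary market* is then any continuous, non-increasing function $g$ that equals $kT$ for small $b$ and $0$ for large $b$.

*Elasticity:* A market has *elasticity at most* $E$ if $|g(b)-g(b')|\le ET\,|\ln b-\ln b'|$ for all $b,b'$. At the market-clearing price, this bounds the usual price elasticity. The value $E=\infty$ imposes no restriction.

*Log-fees:* Fix $\rho>0$ and put $x=\rho^{-1}\ln b$ and $\kappa=\rho E$. A market of elasticity at most $E$ becomes a non-increasing, $\kappa$-Lipschitz function $D$ with $y_n=D(x_n)$. We call it a *$\kappa$-market*.

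## 4 Fee Market Mechanisms: Memoryless Update Rules

A memoryless rule sets $b_{n+1}=h(b_n,g_n)$. In log-fees we write it as $x_{n+1}=f_{y_n}(x_n)$.

**Definition 1 (Proper rules [13]).** A rule is *proper* if $f_y(x)\ge x$ for $y\ge0$, $f_y(x)\le x$ for $y\le0$, and $|f_y(x)-x|$ is bounded.

*Design goal:* The *error* of a trajectory is $\limsup_N\big|\frac1N\sum_{n<N}y_n\big|$. We compare two suprema of this quantity.

- The *stationary error* $S_\kappa(f)$ is taken over all $\kappa$-markets and all initial fees.
- The *worst-case error* $W(f)$ is taken over all initial fees and all block sequences along which $(x_n)$ is bounded.

Under a proper rule, a log-fee in a stationary market moves toward the clearing price and overshoots it by at most one step. It therefore stays bounded [13, Lemma 1], and $S_\kappa\le W$. The trajectories that define $W$ are those of time-varying markets whose clearing prices stay in a compact subset of $(0,\infty)$.

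### 4.1 Classes of Rules

**Definition 2 (Excess-gas rules).** A rule is an *excess-gas rule* if there is an increasing homeomorphism $\Phi$ of $\mathbb R$ such that $\Phi(f_y(x))=\Phi(x)+y$ for all $x,y$.

For such a rule, $x_N=\Phi^{-1}\big(\Phi(x_0)+\sum_{n<N}y_n\big)$.

**Definition 3 (Regular and scale-free rules).** Let $k=2$ and fix $L>1$. A rule is *regular* if $f_0$ is the identity and, for all $x,x'$ and $y\le y'$,
$$y'-y\le f_{y'}(x)-f_y(x)\le L(y'-y),\qquad |f_y(x)-f_y(x')|\le L|x-x'|.$$
For any $k$, a rule is *scale-free* if $f_y(x)=x+\psi(y)$ for some function $\psi$.

Under a regular rule, $\ln b_{n+1}$ responds to $y_n$ at a rate between $\rho$ and $L\rho$. We call $\rho$ the *responsiveness*. Regular rules are continuous and proper.

### 4.2 Examples

EIP-1559 sets $b_{n+1}=b_n(1+dy_n)$. It is scale-free, and regular with $\rho=d/(1+d)$ and $L=(1+d)/(1-d)$. The exponential rule $b_{n+1}=b_ne^{\rho y_n}$ is $f_y(x)=x+y$. Exponential rules are the only scale-free excess-gas rules, since Definition 2 makes $\psi$ continuous and additive.

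## 5 Analysis: From Stationary Markets to Arbitrary Demand

### 5.1 Exact Optimality

**Theorem 1.** *Let $k>1$, and let $f$ be a proper rule that is continuous in $(x,y)$. The following are equivalent: (i) $S_\infty(f)=0$; (ii) $W(f)=0$; (iii) $f$ is an excess-gas rule.*

The proof builds markets around periodic orbits. A *cycle* consists of distinct points $x_0,\dots,x_{n-1}$ and deviations $y_i\in[-1,k-1]$ with $f_{y_i}(x_i)=x_{i+1\bmod n}$. It is *$\kappa$-admissible* if
$$0\le y_i-y_j\le\kappa(x_j-x_i)\qquad\text{whenever }x_i<x_j.\tag{1}$$
It suffices to check (1) for points that are neighbors on the line.

**Lemma 1.** *Every $\kappa$-admissible cycle of length $n$ satisfies $|\sum_iy_i|\le nS_\kappa(f)$.*

*Proof.* Interpolate the points $(x_i,y_i)$ linearly. Continue on both sides with slope $-\min\{\kappa,1\}$ until the values $k-1$ and $-1$ are reached, and keep the function constant from there. The result is a $\kappa$-market that has the cycle as an orbit. ∎

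*Proof of Theorem 1.* Telescoping gives (iii)⇒(ii), and $S_\infty\le W$ gives (ii)⇒(i). Assume (i), so that the deviations on every admissible cycle sum to zero.

Cycles of length one show that $f_y(x)\ne x$ for $y\ne0$. By continuity, every point lies in an open interval $I$ such that $f_{-1}(p)<q<f_{k-1}(p)$ for all $p,q\in I$. Hence some deviation moves $p$ to $q$. For $p\neq q$, any deviation from $p$ to $q$ and any deviation back have opposite signs. They form an admissible cycle, so they sum to zero. The deviation $c(p,q)$ that moves $p$ to $q$ is therefore unique and antisymmetric. It is continuous because it is bounded and has a closed graph.

Let $p<q<r$ lie in $I$. If $c(p,q)\ge c(q,r)$, the cycle $p\to q\to r\to p$ is admissible. Otherwise its reverse is admissible. In both cases $c(p,r)=c(p,q)+c(q,r)$. So on each $I$, $c$ is the increment of a continuous, strictly increasing function. These functions differ by constants on overlaps, and they glue to one function $\Phi$ on $\mathbb R$.

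Now take any step $q=f_u(p)$ with $u>0$. Choose $v_0>0$ so small that $x$ and $f_{-v}(x)$ share an interval $I$ for all $x\in[p,q]$ and $0\le v\le v_0$. The map $f_{-v_0}$ has no fixed point, so $f_{-v_0}^j(q)\le p$ for some $j$. By continuity, $f_{-v}^j(q)=p$ for some $v\in(0,v_0]$. The resulting cycle has deviation $u$ at its lowest point and $-v$ at all others, so it is admissible. Hence $u=jv=\Phi(q)-\Phi(p)$.

The case $u<0$ is symmetric. Finally, the range of $\Phi$ is an interval that is closed under adding $-1$ and $k-1$, so it is $\mathbb R$. ∎

### 5.2 Approximate Optimality

From now on $k=2$. Define
$$V_\kappa(\varepsilon)=\sup\{W(f): f\text{ regular},\ S_\kappa(f)\le\varepsilon\},\qquad \omega_\kappa(\varepsilon)=\varepsilon\Big(1+\frac{\ln(1/\varepsilon)}{\ln\kappa}\Big),$$
with $\omega_\infty(\varepsilon)=\varepsilon$.

**Theorem 2.** *Fix $L>1$.*

1. *If $\kappa\le2$, some scale-free regular rule has $S_\kappa=0$ and $W\ge\frac19\min\{L-1,\frac12\}$.*
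2. *If $\kappa>2$, every regular rule with $S_\kappa=0$ is an excess-gas rule.*
3. *For each $\kappa_0>2$ there are $C,\varepsilon_0>0$, depending only on $\kappa_0$ and $L$, such that for all $\kappa\in[\kappa_0,\infty]$ and $0<\varepsilon\le\varepsilon_0$,*
$$C^{-1}\omega_\kappa(\varepsilon)\le V_\kappa(\varepsilon)\le C\,\omega_\kappa(\varepsilon).$$

So for $\kappa>2$, an adversary gains at most a logarithmic factor over the worst stationary market. The proof of Theorem 1 does not extend to this setting, because its 3-cycles need not be admissible when $\kappa$ is close to $2$. We use 4-cycles instead.

**Setup.** Fix a regular rule with $S_\kappa\le\varepsilon$, where $\kappa\ge\kappa_0>2$. Constants in $O(\cdot)$ depend only on $\kappa_0$ and $L$. The *reflected* rule $x\mapsto-f_{-y}(-x)$ satisfies the same assumptions.

Extend the rule to all real $y$ by $f_y=f_1+y-1$ for $y>1$ and $f_y=f_{-1}+y+1$ for $y<-1$. Let $c(p,q)$ be the unique $y$ with $f_y(p)=q$. Then $c(p,p)=0$, the function $c$ is $L$-Lipschitz in $p$, and
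$$(q'-q)/L\le c(p,q')-c(p,q)\le q'-q\qquad(q\le q').\tag{2}$$
A step $p\to q$ is *feasible* if $|c(p,q)|\le1$. An interval is *short* if all steps between its points are feasible. By (2), short intervals have length at most $L$, and intervals of length at most $1$ are short.

The *defect* of three points measures path dependence:
$$\Delta(p,q,r)=c(p,r)-c(p,q)-c(q,r).$$
Let $\theta$ be the supremum of $|\Delta(p,q,r)|$ over all $p\le q\le r$ with $[p,r]$ short.

**Lemma 2.** *(a) If $p,q$ lie in a short interval, then $|c(p,q)+c(q,p)|\le2\varepsilon$. (b) If $p\to q$ is feasible, the interval between $p$ and $q$ becomes short after removing a piece of length at most $6L\varepsilon$ at $q$.*

**Lemma 3.** *There is a locally bounded $\Phi$ with $|\Phi(f_y(x))-\Phi(x)-y|\le2\theta+O(\varepsilon)$ for all $x$ and all $|y|\le1$. Hence $W(f)\le2\theta+O(\varepsilon)$. The case $\varepsilon=0$ is included.*

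It remains to bound $\theta$. For $p\le p'\le q\le q'$, assign to the *box* $[p,p']\times[q,q']$ the value
$$R(p,p';q,q')=c(p,q')-c(p,q)-c(p',q')+c(p',q).$$
This value is additive when a box is subdivided, and $\Delta(p,q,r)=R(p,q;q,r)$. We call $q-p'$ the *gap* of the box. Cycles of length four control boxes with a large gap.

**Lemma 4.** *Let $A\ge1$ and let $[p,q']$ be short. If both sides of the box are at most $A$ times its gap, then $R(p,p';q,q')=O(A^3\varepsilon)$.*

A defect is the value of a box with gap zero. Tiling that box costs one error term per scale, and more elastic markets allow fewer scales.

**Lemma 5.** *Let $\varepsilon>0$. Any three points, in any order, in a short interval of length $\ell$ have defect $O(\varepsilon\ln(2+\ell/\varepsilon))$.*

**Lemma 6.** *If $\kappa\ge\max\{16,L+2\}$ and $0<\varepsilon\le1$, then $\theta=O(\omega_\kappa(\varepsilon))$.*

*Proof of Theorem 2.* **Upper bound and part 2.** Lemma 6 gives $\theta=O(\omega_\kappa(\varepsilon))$ for $\kappa\ge\max\{16,L+2\}$, and Lemma 5 gives it for smaller $\kappa$. Lemma 3 then yields the upper bound in part 3.

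If $S_\kappa=0$, letting $\varepsilon\downarrow0$ in Lemma 5 gives $\theta=0$. By Lemma 3, $\Phi(q)-\Phi(p)=c(p,q)$ on every feasible step. By (2), $\Phi$ is an increasing homeomorphism. This proves part 2.

**Part 1.** For $0<\beta\le\min\{L-1,\frac12\}$, take the scale-free regular rule with
$$\psi(y)=y+\beta\operatorname{sgn}(y)\big(|y|-\tfrac12\big)^+.\tag{3}$$
Consider a $2$-market, translated so that $D(0)=0$. If $|y_n|\le\frac12$ for some $n$, then $x_{n+1}=x_n+y_n$, and $y_{n+1}$ lies between $y_n$ and $-y_n$. The rule acts as the exponential rule from then on, so the partial sums of $(y_n)$ are bounded.

Otherwise $|y_n|>\frac12$ for all $n$. The orbit is bounded, so the sign of $y_n$ changes at some time. If $y_n>0>y_{n+1}$, then $x_n\le-y_n/2$, and so
$$x_{n+1}\le\psi(y_n)-y_n/2\le(1+\beta)/2,\qquad x_{n+2}<\beta/2\le\tfrac14.$$
This gives $y_{n+2}\ge-\frac12$, and hence $y_{n+2}>\frac12$. By symmetry, the signs alternate forever. Since $x_{n+1}-x_n=(1+\beta)y_n-\frac\beta2\operatorname{sgn}y_n$, the partial sums of $(y_n)$ are again bounded. Thus $S_2=0$.

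Now repeat the blocks $(1,-v,-v)$, where $2\psi(v)=\psi(1)$. The fee is periodic and $v>\frac12$, so $(1+\beta)(1-2v)=-\beta/2$. Therefore $W\ge\beta/(6+6\beta)\ge\beta/9$.

**Lower bound.** Rule (3) also satisfies $W\le\sup|\psi(y)-y|=\beta/2$. Taking $\beta=\varepsilon$ shows that $V_\kappa(\varepsilon)\ge\varepsilon/9$ for every $\kappa$.

For the logarithmic term, let $\kappa<\infty$. We use two observations. First, a regular rule in a $\kappa$-market satisfies
$$|y_{n+1}|\le|y_n|+\kappa|x_{n+1}-x_n|\le(1+\kappa L)|y_n|.\tag{4}$$
Second, the rises and falls of a bounded sequence $(a_n)$ balance. So if it never rises by more than $B$ in one step, or never falls by more than $B$, then
$$\limsup_N\frac1N\sum_{n<N}|a_{n+1}-a_n|\le2B.\tag{5}$$

The following rule uses a slightly different pricing curve for each scale of deviation. For small $\sigma>0$, put
$$\Lambda(y)=\ln\frac1{\max\{|y|,\sigma\}},\qquad \Gamma_y(x)=\frac{x}{\sqrt L}+\sigma^2\Lambda(y)\sin\frac x\sigma,\qquad f_y(x)=\Gamma_y^{-1}\big(\Gamma_y(x)+y\big).$$
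We have $|\Gamma_y'-L^{-1/2}|\le\sigma\ln(1/\sigma)$, and $\Gamma_y(x)$ is $\sigma$-Lipschitz in $y$. As $\sigma\to0$, the difference quotients of $f$ therefore tend uniformly to $\sqrt L$ in $y$ and to $1$ in $x$. So $f$ is regular for small $\sigma$. Along any trajectory,
$$y_n=\frac{x_{n+1}-x_n}{\sqrt L}+\sigma^2\Lambda(y_n)\Big(\sin\frac{x_{n+1}}\sigma-\sin\frac{x_n}\sigma\Big).\tag{6}$$
In a $\kappa$-market, (4) shows that $\Lambda(y_n)$ falls by at most $\ln(1+\kappa L)$ per step. Summing (6) by parts and applying (5) gives $S_\kappa\le2\sigma^2\ln(1+\kappa L)$.

An adversary can instead repeat the feasible loop $0\to\sigma/2\to1/2\to0$. By (2), the first step has $\Lambda=\ln(1/\sigma)$ and the other two have $\Lambda\le\ln(4L)$. Equation (6) gives
$$3W\ge\sigma^2\big(\sin(\tfrac12)\ln(1/\sigma)-4\ln(4L)\big).$$
Choose $\sigma^2=\varepsilon/(2\ln(1+\kappa L))$. Then $S_\kappa\le\varepsilon$. For small $\varepsilon$, $W$ is at least a constant, depending only on $L$, times $\varepsilon\ln(1/\varepsilon)/\ln\kappa$. ∎

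### 5.3 Scale-Free Rules

The last example depends on the fee level, whereas EIP-1559 does not. Let $V^{\rm sf}_\kappa$ be defined like $V_\kappa$, with the supremum restricted to scale-free rules. Put $\kappa^*=(3+\sqrt5)/2$, the square of the golden ratio.

**Theorem 3.** *Fix $L>1$ and $\kappa\in(2,\infty]$. As $\varepsilon\to0$,*
$$V_\kappa^{\rm sf}(\varepsilon)=\begin{cases}\Theta(\varepsilon\ln(1/\varepsilon))&\text{if }\kappa\le\kappa^*,\\ \Theta(\varepsilon)&\text{if }\kappa>\kappa^*.\end{cases}$$

Above $\kappa^*$, a stationary market can sustain a cycle of odd length. Up to $\kappa^*$, the large deviations of a nearly exponential rule must eventually alternate in sign. An odd perturbation of the rule then almost cancels from one block to the next.

*Proof.* Theorem 2 gives the upper bound $O(\varepsilon\ln(1/\varepsilon))$, and rule (3) gives the lower bound $\varepsilon/9$. Two bounds remain. Constants may now depend on $\kappa$.

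**Upper bound for $\kappa>\kappa^*$.** Choose $\nu$ with $(1+\sqrt5)/2<\nu<\kappa-1$. Since $\nu^2>1+\nu$, there is $m\ge1$ with $1-\nu^{-2m}>(1+\nu)\nu^{-2}$. Put $\xi_j=(-\nu)^{-j}$ and consider, under the exponential rule, the cycle
$$\xi_{2m}\to\xi_{2m-1}\to\dots\to\xi_0\to\xi_{2m}.$$
Its deviation at $\xi_j$ is $-(1+\nu)\xi_j$ for $j\ge1$, and $\nu^{-2m}-1$ for $j=0$. The two largest points are $\xi_2<\xi_0$. The deviation at $\xi_2$ minus that at $\xi_0$ is
$$1-\nu^{-2m}-(1+\nu)\nu^{-2}\in(0,\xi_0-\xi_2).$$
So the cycle satisfies (1) with strict inequalities.

Let $f$ be scale-free and regular with $S_\kappa\le\varepsilon$. Let $\ell>0$ be the length of a short interval. By translation invariance, every interval of this length is short. We claim that
$$\Delta(0,a,\ell)=O(\varepsilon)\qquad\text{for }\ell/3\le a\le2\ell/3.\tag{7}$$

Put $u=\ell/(2L)$ and $z_j=f_{u\xi_j}(0)\in[-\ell/2,\ell/2]$. The $z_j$ are ordered like the $\xi_j$, and $|z_i-z_j|\ge u|\xi_i-\xi_j|$. By Lemma 5,
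$$c(z_i,z_j)=u(\xi_j-\xi_i)-\Delta(0,z_i,z_j)=u(\xi_j-\xi_i)+O(\varepsilon\ln(2+\ell/\varepsilon)).$$
Hence there is a constant $M$ such that the cycle $z_{2m}\to\dots\to z_0\to z_{2m}$ is $\kappa$-admissible whenever $\ell\ge M\varepsilon$. For $\ell<M\varepsilon$, claim (7) follows directly from (2).

Let $\ell\ge M\varepsilon$ and $p=z_{2m-1}$. Define $U_j=c(p,z_j)$ for even $j$, and $U_i=c(p,z_0)-c(z_i,z_0)$ for odd $i$. Put $\zeta=\nu^{-2m}/(2L)<\frac13$. For odd $i$ and even $j$,
$$c(z_i,z_j)=U_j-U_i-R(z_i,p;z_j,z_0).$$
This box has gap at least $\zeta\ell$, so its value is $O(\varepsilon)$ by Lemma 4. By Lemma 2(a), the deviations around the cycle telescope to
$$U_0-U_{2m}-c(z_{2m},z_0)+O(\varepsilon)=\Delta(p,z_{2m},z_0)+O(\varepsilon).$$
Lemma 1 now gives $\Delta(p,z_{2m},z_0)=O(\varepsilon)$.

Suppose that $s,t\ge\zeta\ell$ and $s+t\le\ell$. Then $\Delta(-s,0,t)$ differs from $\Delta(-\zeta\ell,0,\zeta\ell)$ by two boxes with gap at least $\zeta\ell$, and hence by $O(\varepsilon)$. Up to translation, the triple $(p,z_{2m},z_0)$ and the triples in (7) all have this form. This proves (7).

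Finally, let $\delta(a)=\Delta(0,a,\ell)$ for $0\le a\le\ell$. Since $c(p,q)$ depends only on $q-p$, we have $\delta(a)=\delta(\ell-a)$ and, for $a\le\ell/3$,
$$2\delta(a)-\delta(2a)=R(0,a;\ell-a,\ell)+\Delta(0,a,2a).$$
The right side is $O(\varepsilon)$, by Lemma 4 and by (7) applied with length $2a$. Together with (7), this gives $\max|\delta|\le\frac12\max|\delta|+O(\varepsilon)$. So $\theta=O(\varepsilon)$, and $W=O(\varepsilon)$ by Lemma 3.

**Lower bound for $\kappa\le\kappa^*$.** It suffices to treat $\kappa=\kappa^*$, for which $(\kappa-1)^2=\kappa$. Let $\beta=\min\{L-1,\frac1{14}\}$ and
$$\psi(y)=y+\operatorname{sgn}(y)\,\tau(|y|),\qquad \tau(u)=\beta\varepsilon\ln(1+u/\varepsilon).$$
The rule is regular, and $\tau$ is increasing and concave with $\tau(u)\le u$. Repeat the blocks $(1,-v,-v)$, where $2\psi(v)=\psi(1)$. Then $v\ge\frac14$, and
$$3W\ge1-2v=2\tau(v)-\tau(1)\ge\beta\varepsilon\big(\ln(1/\varepsilon)-2\ln4\big).$$
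It remains to prove that $S_\kappa\le\varepsilon$.

Take an orbit in a $\kappa$-market with $D(0)=0$. Call $n$ a *repeat* if $y_ny_{n+1}>0$, and a *large repeat* if also $|y_{n+1}|\ge42\,\tau(|y_n|)$. We first show that $|y_{n+1}|$ is summable over the large repeats.

By symmetry, consider a large repeat with $y_n=-u$ and $y_{n+1}=-w$, where $0<w\le u$. Since $x_{n+1}\ge w/\kappa$, we have $x_n\ge u+w/3$. Put
$$B=(1-1/\kappa)u+\tau(u),\qquad K=[-B,\ x_n-w/6].$$
Then $x_{n+1}\in K$. We check that $K$ is invariant. Let $x\in K$, let $v=|D(x)|$, and let $x'$ be the next log-fee.

- If $x\ge0$, then $v\le u$ and $x\ge v/\kappa$. So $x\ge x'\ge v/\kappa-v-\tau(v)\ge-B$.
- If $x<0$, then $v\le\kappa B\le5u$ and $x\le-v/\kappa$. So
$$x\le x'\le(\kappa-1)B+\tau(5u)\le u+7\tau(u)\le u+w/6\le x_n-w/6.$$

Thus all later log-fees are at most $x_n-w/6$. Since $x_n>0$ at every such repeat, the values $w$ are summable.

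Now put $a_n=\ln(1+|y_n|/\varepsilon)$ and $s_n=a_n\operatorname{sgn}y_n$. We bound $|s_n+s_{n+1}|$ in three cases.

- If $n$ is not a repeat, it equals $|a_n-a_{n+1}|$.
- At a large repeat, it is at most $|a_n-a_{n+1}|+2a_{n+1}$, and these terms $a_{n+1}$ are summable.
- At any other repeat, $a_{n+1}\le\ln(1+42a_n)\le a_n/2+4$. Hence it is at most $3|a_n-a_{n+1}|+16$.

Since $\psi$ is $2$-Lipschitz, the argument for (4) gives $|y_{n+1}|\le7|y_n|$. So $a_n$ rises by at most $\ln7<2$ per step. By (5), the long-run average of $|s_n+s_{n+1}|$ is at most $28$, and therefore $\limsup_N|\frac1N\sum_{n<N}s_n|\le14$. As $y_n=x_{n+1}-x_n-\beta\varepsilon s_n$, we obtain $S_\kappa\le14\beta\varepsilon\le\varepsilon$. ∎

## 6 Discussion

**The thresholds.** Ethereum's rule, with $d=1/8$, is regular with $\rho=1/9$. For this class, the two thresholds correspond to elasticities $18$ and about $23.6$. The simulations in [13] with valuations uniform on $[200,220]$ and $\lambda=4$ have $E=44$, above both. The empirical estimates quoted in [18], between $9.09$ and $16.29$, are below both. By Theorem 2, testing a rule of this class only on stationary markets with such elasticities cannot certify its behavior under varying demand.

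**Memory.** One block of memory is enough to break the equivalence. Consider
$$x_{n+1}=x_n+y_n+y_{n-1}^+(y_n-y_{n-1})^+.$$
In a stationary market, $y_{n-1}>0$ implies $y_n\le y_{n-1}$. The last term then vanishes, and the rule is optimal. Yet the repeated blocks $(\frac12,1,-\frac34,-1)$ keep the fee periodic and have error $1/16$.

**Scope.** As in [13], the stationary error ranges over all initial fees. Our proofs use this, since the test cycles may be repelling. We do not model fee floors, integer rounding or a mempool in the stationary markets. Theorems 2 and 3 determine orders of magnitude, and we have not optimized their constants.

## 7 Conclusions

The telescoping sum that makes exponential EIP-1559 optimal is, up to the choice of pricing curve, the only way for a continuous, proper, memoryless rule to be optimal in all stationary markets. For regular rules, this conclusion holds as soon as $\kappa>2$. Approximate optimality then carries over to arbitrary demand with bounded log-fees, at the rates in Table 1.

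Lemma 3 uses the order of the real line. Whether a similar transfer holds for fee markets with several resources remains open.

## Appendix A: Omitted Proofs

*Proof of Lemma 2.* (a) For $p<q$, (2) gives $0\le c(p,q)-c(q,p)\le2(q-p)$. The cycle $p\to q\to p$ is therefore admissible, and Lemma 1 applies.

(b) By reflection, assume $p<q$. Let $q'$ be the largest point of $[p,q]$ for which $[p,q']$ is short, and suppose that $q'<q$. By continuity, $|c|$ attains the value $1$ on $[p,q']^2$. By (a), there are $v<w$ in $[p,q']$ with $c(v,w)\ge1-2\varepsilon$. Using (2) and (a) in turn, we get
$$c(v,q')\ge1-2\varepsilon,\qquad c(q',p)\le c(q',v)\le-1+4\varepsilon,\qquad c(p,q')\ge1-6\varepsilon.$$
Since $c(p,q)\le1$, (2) gives $q-q'\le6L\varepsilon$. ∎

*Proof of Lemma 3.* Call an interval *spanned* if it lies between the endpoints of a feasible step. By Lemma 2(a), three points of a short interval have $|\Delta|\le\theta+6\varepsilon$ in every order. By Lemma 2(b) and the Lipschitz continuity of $c$, three points of a spanned interval have $|\Delta|\le\theta'$ in every order, where $\theta'=\theta+O(\varepsilon)$.

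A *walk* is a sequence in which each pair of consecutive points bounds a spanned interval. We claim that every closed walk of $n$ steps has $|\sum c|\le n\theta'$. This is clear for $n=1$. For $n\ge2$, let $q$ be a highest point of the walk, with predecessor $p$ and successor $r$. All three lie in the spanned interval $[\min\{p,r\},q]$. Deleting $q$ leaves a closed walk and changes the sum by at most $\theta'$. The claim follows by induction.

Let $\Phi(x)$ be the infimum of $\sum(c+\theta')$ over all walks from $0$ to $x$. There are walks in both directions with $\lceil|x|\rceil$ steps of length at most $1$. The claim therefore gives $|\Phi(x)|\le(1+\theta')\lceil|x|\rceil$.

For a feasible step $p\to q$, extending walks by one step gives
$$-c(q,p)-\theta'\le\Phi(q)-\Phi(p)\le c(p,q)+\theta'.$$
Also $|c(p,q)+c(q,p)|=|\Delta(p,q,p)|\le\theta'$. Hence $|\Phi(q)-\Phi(p)-c(p,q)|\le2\theta'$. Summing along a bounded trajectory gives $W\le2\theta'$. ∎

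*Proof of Lemma 4.* Put $\gamma=\min\{\kappa_0-2,1\}$ and $\eta=\gamma/(20L^2)$. Call a box $[p_1,p_2]\times[q,q']$ *thin* if its first side $s=p_2-p_1$ satisfies $s\le\eta(q-p_2)$ and its second side satisfies $q'-q\le\eta s$. We first show that a thin box with $[p_1,q']$ short has $|R|\le16\varepsilon$.

If $\eta s\le\varepsilon$, then (2) gives $|R|\le2(q'-q)\le2\varepsilon$. So assume $\varepsilon<\eta s$. By Lemma 2(a) and (2),
$$c(p_1,q')-c(p_2,q')\in[s/L-4\varepsilon,\ s+4\varepsilon]\subseteq[s/(2L),\ 2s].$$
Define $q_1$ by $c(p_1,q_1)=c(p_2,q')$. Then $q'-q_1\in[s/(2L),2Ls]$. Let $q_2$ be either $q$ or $q'$, and put $t=q_2-q_1$ and $\ell=q_1-p_2$. The choice of $\eta$ gives
$$s/(4L)\le t\le2Ls,\qquad \ell\ge s/\eta-2Ls\ge t/\gamma,\qquad 5\eta s\le\gamma t/L.$$
In particular, $p_1<p_2<q_1<q_2$.

Consider the cycle $p_1\to q_1\to p_2\to q_2\to p_1$. From left to right, its deviations are
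$$y_1=c(p_1,q_1),\quad y_2=c(p_2,q_2),\quad y_3=c(q_1,p_2),\quad y_4=c(q_2,p_1).$$
We check (1) for the three neighboring pairs.

- We have $y_1-y_2=c(p_2,q')-c(p_2,q_2)\in[0,\eta s]\subseteq[0,\kappa s]$.
- We have $0\le y_2-y_3\le2\ell+t\le\kappa\ell$.
- By Lemma 2(a), $y_3-y_4$ is within $4\varepsilon$ of
$$[c(p_1,q_2)-y_1]+[y_1-y_2]+[y_2-c(p_2,q_1)].$$
The first and third brackets lie in $[t/L,t]$. So $y_3-y_4\in[2t/L-4\eta s,\ 2t+5\eta s]\subseteq[0,\kappa t]$.

The cycle is admissible, and Lemma 1 gives $|\sum y_i|\le4\varepsilon$. By Lemma 2(a), $R(p_1,p_2;q_1,q_2)$ is within $4\varepsilon$ of $-\sum y_i$, so its absolute value is at most $8\varepsilon$. Subtracting the cases $q_2=q'$ and $q_2=q$ gives $|R(p_1,p_2;q,q')|\le16\varepsilon$.

Now take a box as in the lemma. By reflection and Lemma 2(a), we may assume, at a cost of $8\varepsilon$, that its second side is no longer than its first. Let $J=\lceil A/\eta\rceil$. Cut the first side into $J$ equal parts and the second into $J^2$ equal parts. All $J^3$ pieces are thin, so $|R|\le16J^3\varepsilon$. ∎

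*Proof of Lemma 5.* By Lemma 2(a), we may assume $p\le q\le r$. Put $p_j=\max\{p,q-2^j\varepsilon\}$ and $r_j=\min\{r,q+2^j\varepsilon\}$. By (2), $|\Delta(p_0,q,r_0)|\le2\varepsilon$. By additivity,
$$\Delta(p_{j+1},q,r_{j+1})-\Delta(p_j,q,r_j)=R(p_{j+1},p_j;q,r_{j+1})+R(p_j,q;r_j,r_{j+1}).$$
Each of these boxes either has a side of length zero, or has gap $2^j\varepsilon$ and sides at most $2^{j+1}\varepsilon$. Its value is therefore $O(\varepsilon)$ by Lemma 4. After $O(\ln(2+\ell/\varepsilon))$ steps, $p_j=p$ and $r_j=r$. ∎

*Proof of Lemma 6.* Let $p<q<r$ with $[p,r]$ short, and put $s=q-p$ and $t=r-q$. Call the triple *balanced* if $\min\{s,t\}\ge2(s+t)/\kappa$. We first show that balanced triples have defect $O(\varepsilon)$.

By (2), any two deviations on a cycle through $p,q,r$ differ by at most $2(s+t)$. So only the left inequality in (1) needs checking.

- If $c(p,q)\ge c(q,r)$, the cycle $p\to q\to r\to p$ is admissible. Lemmas 1 and 2(a) give $|\Delta|\le5\varepsilon$.
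- If $c(q,p)\ge c(r,q)$, the reverse cycle is admissible, and $|\Delta|\le7\varepsilon$.
- If both conditions fail, Lemma 2(a) gives $c(p,q)<c(q,r)\le c(p,q)+4\varepsilon$. Choose $r'\in(q,r)$ with $c(q,r')=c(p,q)$. Then $r-r'\le4L\varepsilon$ and $s\le L(r'-q)$. The cycle $p\to q\to r'\to p$ is admissible, because its first two deviations are equal and $0\le c(q,r')-c(r',p)\le(L+2)(r'-q)$. Hence $|\Delta(p,q,r')|\le5\varepsilon$, and $\Delta(p,q,r)=O(\varepsilon)$.

For $\kappa=\infty$ every triple is balanced, and we are done. For finite $\kappa$, take any triple with $t\ge s$ and put $r'=q+4t/\kappa$. Then
$$\Delta(p,q,r)=\Delta(p,q,r')+\Delta(p,r',r)-\Delta(q,r',r),$$
and the last two triples are balanced. The case $s>t$ is symmetric. So we can divide the larger of $s,t$ by $\kappa/4\ge\sqrt\kappa$ while changing the defect by $O(\varepsilon)$. After $O(1+\ln(1/\varepsilon)/\ln\kappa)$ such steps, both are at most $\varepsilon$. The remaining defect is then at most $2\varepsilon$ in absolute value. ∎
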